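\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calS}{\mathcal S}
\newcommand{\calW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Polynomial growth in mean of stochastic cocycles]{Polynomial growth in mean of matrix cocycles with stationary independent increments}
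\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E15, 37H15, 60B20}
\keywords{polynomial instability in mean, stochastic cocycles, random matrix products, Datko's theorem, $p$-radius}

\begin{abstract}
Let $\Phi_n$ be a product of $n$ independent, identically distributed $d\times d$ matrices with a finite moment of order $p$, where $0<p<2$. Neither invertibility nor irreducibility is assumed. We prove that the $L^p$-norm of an orbit is either bounded, or at least $c_\gamma n^\gamma$ for every $\gamma<1/2$. When the exponential growth factor is one, we find all possible lower and upper polynomial exponents of $\max_{m\leq n}\|\Phi_m\|_{L^p}$. They lie in a common interval $[j+r/2,\,j+r/p]$, where $r,j$ are non-negative integers with $r+j\leq d-1$, and there is no other restriction. For $p=1$ and unrestricted dimension, every exponent $\omega\geq1/2$ is produced by finitely many invertible matrices, and also by a linear It\^o equation with constant coefficients. For each $0<p<2$, there are three $4\times4$ matrices whose random products obey no power law.
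\end{abstract}

\maketitle

\section{Introduction}
Datko's theorem \cite{Da} detects the exponential stability of an evolution family from the integrability of its orbits. Versions in which the orbits are averaged against a probability measure were obtained by Dragi\v{c}evi\'c \cite{Dr} for exponential stability, and by Hai \cite{Hai} for polynomial stability and instability of stochastic skew-evolution semiflows. Criteria for general growth rates can be found in \cite{GLL}. Such results explain how to recognize polynomial behavior. They leave aside two prior questions. Must growth in mean be at least polynomial once it is unbounded? Which polynomial rates can noise produce?

For the powers of a single $d\times d$ matrix, Jordan's normal form answers both: if the spectral radius is one, the growth is of order $n^j$ with $j\in\{0,\dots,d-1\}$. The stochastic counterpart is a product $\Phi_n=A_n\cdots A_1$ of independent, identically distributed (i.i.d.) matrices. This model includes linear It\^o equations with constant coefficients, observed at integer times. The second moments of $\Phi_n$ are given by the powers of $\E(A_1\otimes A_1)$, so Jordan's form still applies to them. The mean $\E\|\Phi_n\|$ admits no such reduction in general.

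The closest general result that we know is due to Protasov \cite{Pr}. For finite families of matrices and $p\geq1$, he showed that the $L^p$-norm of $\Phi_n$ is of purely exponential order in the irreducible case, and he bounded the correction by a polynomial in the reducible case. Damek, Lata{\l}a, Nayar and Tkocz \cite{DLNT} found the rate $n^{1/p}$ for critical affine recursions with a scalar multiplier. More attention has been paid to the worst-case growth of matrix products, under the name of marginal instability (see \cite{CMS,PJ,VM}). There, non-integer exponents occur, and Morris \cite{Mo} showed that unbounded growth can be arbitrarily slow along a subsequence.

We answer both questions for i.i.d.\ products and all moments of order $0<p<2$, assuming only that $\E\|A_1\|^p<\infty$. Let us describe the results for the mean, $p=1$. Theorem \ref{gap} shows that for every $x\in\R^d$,
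\[
\text{either}\quad\sup_n\E\|\Phi_nx\|<\infty,\quad\text{or}\quad\inf_{n\geq1}n^{-\gamma}\,\E\|\Phi_nx\|>0\quad\forall\gamma<\tfrac12 .
\]
Thus an unbounded orbit is automatically polynomially unstable in mean, and a Datko-type summability condition for instability is equivalent to mere unboundedness. Suppose next that $(\E\|\Phi_n\|)^{1/n}\to1$, and let $\omega_-$ and $\omega_+$ be the lower and upper polynomial exponents of $\max_{m\leq n}\E\|\Phi_m\|$. By Theorem \ref{main}, the pairs that occur in dimension $d$ are exactly those with
\[
\tfrac12\lceil\omega_+\rceil\leq\omega_-\leq\omega_+\leq d-1 .
\]
For general $p$, both exponents lie in one interval $[j+r/2,j+r/p]$, and the integers $r,j$ are read off from at most two nilpotent ideals. In particular, for $1<p<2$ there is a second forbidden range $(1/p,1)$. The continuum of exponents and the failure of a power law persist for finitely many matrices (Theorem \ref{finite}), and the continuum persists for It\^o equations (Theorem \ref{ito}).

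The main step is a coupling. Up to a small error, a long block of the product can be exchanged for a block of bounded length, in such a way that only a nilpotent part changes. Making this exchange in several places produces random variables whose subset sums have norms depending almost only on the number of terms. These resemble the spreading sequences of Brunel and Sucheston \cite{BS}, and classical moment inequalities restrict their growth. The threshold $1/2$ is analogous to the diffusive lower bound of Lee and Peres \cite{LP} for random walks on groups, which has a different proof.

Our results concern exponents. We do not decide whether $\gamma=1/2$ is allowed in the alternative above, and we do not treat $p\geq2$.

\section*{Notations}
We fix $p\in(0,2)$ and put $q=\min\{p,1\}$. Vectors carry the Euclidean norm and matrices the operator norm. For a random scalar, vector or matrix $X$, we write $\|X\|_p=(\E\|X\|^p)^{1/p}$, so that $\|X+Y\|_p^q\leq\|X\|_p^q+\|Y\|_p^q$. The matrix units are $E_{ij}$, and $\epsilon,\epsilon_1,\epsilon_2,\dots$ are independent symmetric signs. The symbol $\perp$ denotes annihilators. Positive constants $c,C$ may change from line to line, but never depend on the time $n$ or on a functional $\phi$. Constants $C_p$ depend on $p$ alone. We write $u\asymp v$ if $cv\leq u\leq Cv$.

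\section{Preliminaries}
\subsection{Stochastic cocycles}
\begin{defn}
An \emph{i.i.d.\ cocycle} on $\R^d$ is a sequence $\Phi_0=I$, $\Phi_n=A_n\cdots A_1$, where $A_1,A_2,\dots$ are i.i.d.\ real $d\times d$ matrices with $\|A_1\|_p<\infty$. Its \emph{$p$-radius} is
\[
\rho=\lim_{n\to\infty}\|\Phi_n\|_p^{1/n}=\inf_{n\geq1}\|\Phi_n\|_p^{1/n}.
\]
If $\rho=1$, we put $b_n=\max_{m\leq n}\|\Phi_m\|_p$ and define the \emph{polynomial exponents}
\[
\omega_-=\liminf_{n\to\infty}\frac{\log b_n}{\log n},\qquad\omega_+=\limsup_{n\to\infty}\frac{\log b_n}{\log n}.
\]
\end{defn}

The formula for $\rho$ follows from submultiplicativity. Any case with $\rho>0$ reduces to $\rho=1$ on dividing $A_n$ by $\rho$. Note that $\omega_+$ is the infimum of those $\omega$ for which $\|\Phi_n\|_p=O(n^\omega)$.

\begin{defn}
A \emph{continuous-time cocycle with stationary independent increments} is a family of random $d\times d$ matrices $\Phi(t,s)$, $t\geq s\geq0$, such that
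\begin{enumerate}
\item $\Phi(t,t)=I$ and $\Phi(t,s)=\Phi(t,u)\Phi(u,s)$ almost surely, for $t\geq u\geq s$;
\item matrices belonging to non-overlapping intervals are independent, and the law of $\Phi(t,s)$ depends only on $t-s$;
\item $\sup_{t\leq1}\|\Phi(t,0)\|_p<\infty$.
\end{enumerate}
\end{defn}

\begin{exa}
The fundamental matrices of the It\^o equation
\begin{equation}\label{sde}
dx=B_0x\,dt+\sum_{i=1}^kB_ix\,dW^i,
\end{equation}
with constant matrices $B_i$ and independent Brownian motions $W^i$, form such a cocycle.
\end{exa}

\begin{rem}
The definitions in \cite{Hai} test a cocycle on all integrable random initial vectors. In finite dimension, the best upper constant in such a test is the essential supremum of $\|\Phi_n\|$, which measures worst-case growth. We use deterministic initial vectors, so that the probabilities matter. Since the increments are stationary, we measure growth in terms of the elapsed time.
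\end{rem}

\subsection{Moment inequalities}
We use two classical facts. The Khintchine--Bonami inequality \cite{Bo} states that an $r$-linear form $Q$ in $r$ independent sequences of signs satisfies $c_{p,r}\|Q\|_2\leq\|Q\|_p\leq\|Q\|_2$. The inequality of von Bahr and Esseen \cite{BE} states that $\E|\sum\xi_i|^p\leq2\sum\E|\xi_i|^p$ for independent centered variables, if $1\leq p\leq2$.

For real random variables $y_1,\dots,y_k$ and $S\subseteq\{1,\dots,k\}$, we put $y_S=\sum_{i\in S}y_i$. No independence is required in the next lemma.

\begin{lem}\label{subsets}
Let $y_1,\dots,y_k\in L^p$.
\begin{enumerate}
\item We have $\min_i\|y_i\|_p\leq C_pk^{-1/2}\max_S\|y_S\|_p$.
\item If $p>1$ and $l$ divides $k$, then some $S$ with $|S|=l$ satisfies
\[
\|y_S\|_p\leq\frac lk\|y_1+\dots+y_k\|_p+4l^{1/p}\max_i\|y_i\|_p .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(1) A signed sum of the $y_i$ is a difference of two subset sums. Khintchine's inequality and the reverse Minkowski inequality in $L^{p/2}$ therefore give
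\[
C_p\max_S\|y_S\|_p\geq\Big\|\Big(\sum y_i^2\Big)^{1/2}\Big\|_p\geq\Big(\sum\|y_i\|_p^2\Big)^{1/2}.
\]

(2) Split the indices into $l$ equal groups, and form $S$ by choosing one index uniformly and independently from each group. The average of $y_S$ over this choice is $\bar y=\frac lk\sum y_i$. Apply the von Bahr--Esseen inequality to the choice of $S$, and then integrate. It follows that the average of $\|y_S-\bar y\|_p^p$ is at most $2l(2\max_i\|y_i\|_p)^p$.
\end{proof}

\subsection{Spaces of matrix coefficients}
Let $\Phi_n$ be an i.i.d.\ cocycle, and let $\calA$ be the unital algebra generated by the support of $A_1$. For $\phi\in\calA^*$, put
\[
a_n(\phi)=\|\phi(\Phi_n)\|_p,\qquad b_n(\phi)=\max_{m\leq n}a_m(\phi).
\]
These functions are continuous and homogeneous in $\phi$, and their $q$-th powers are subadditive. Fix $n_0\geq1$ such that the supports of $\Phi_0,\dots,\Phi_{n_0}$ span $\calA$. Then $b_{n_0}(\phi)>0$ for $\phi\neq0$. By compactness,
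\begin{equation}\label{insert}
\|\phi\|\leq Cb_{n_0}(\phi),\qquad|\phi(z)|^p\leq C\|z\|^p\sum_{m=0}^{n_0}\E|\phi(\Phi_m)|^p\quad\forall z\in\calA .
\end{equation}
We shall apply \eqref{insert} to one factor of a product of independent matrices, the other factors being held fixed. Doing so twice shows that for $u,v\in\calA$, the functional $\phi_{u,v}(z)=\phi(uzv)$ satisfies
\begin{equation}\label{translate}
b_n(\phi_{u,v})\leq C\|u\|\|v\|\,b_{n+2n_0}(\phi).
\end{equation}

Assume now that $\rho=1$, and define
\[
\calB=\{\phi\in\calA^*:\sup_nb_n(\phi)<\infty\},\qquad\calI=\calB^\perp,\qquad\calE=(\calI^2)^\perp,
\]
where $\calI^2$ is the span of the products of two elements of $\calI$. Thus $\calI=0$ if and only if $\|\Phi_n\|_p$ is bounded. Fix a linear projection $D:\calA\to\calA$ with kernel $\calI$. The proof below uses the standard extremal norm argument (compare \cite{Pr}).

\begin{lem}\label{ideal}
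The space $\calI$ is a two-sided ideal with $\calI^d=0$, and $\sup_n\|D\Phi_n\|_p<\infty$.
\end{lem}
\begin{proof}
By \eqref{translate}, $\calI$ is an ideal. The entries of $Dz$ are functionals of $z$ that vanish on $\calI$, so they belong to $\calB$. This gives the last assertion.

Choose a basis in which $\calA$ is block upper triangular with irreducible diagonal blocks, and let $\Psi_n$ be a diagonal block of $\Phi_n$. For $0<s<1$, put $F_s(x)=c_s\sum_{n\geq0}s^n\E\|\Psi_nx\|^p$, where $c_s$ makes the maximum on the unit sphere equal to one. The functions $F_s^{q/p}$ are subadditive and bounded by $\|x\|^q$, hence equicontinuous. Let $F$ be a locally uniform limit of $F_s$ along a sequence $s\to1$. From $\E F_s(\Psi_1x)\leq s^{-1}F_s(x)$, we get $\E F(\Psi_1x)\leq F(x)$.

The zero set of $F$ is therefore a proper invariant subspace, so it is $\{0\}$. Hence $\E\|\Psi_nx\|^p\leq C\,\E F(\Psi_nx)\leq CF(x)$. All entries of the diagonal blocks thus belong to $\calB$. Consequently the elements of $\calI$ are strictly upper triangular.
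\end{proof}

\section{Polynomial instability}
\subsection{Some initial properties}
In this subsection, $\Phi_n$ is an i.i.d.\ cocycle with $\rho=1$. For $\calA$-valued random variables, we write $X\sim X'$ if $\E|\phi(X)|^p=\E|\phi(X')|^p$ for every $\phi\in\calA^*$. By Fubini's theorem, replacing independent factors of a product by independent equivalent ones gives an equivalent product.

\begin{lem}\label{coupling}
For every $\delta>0$ there is an integer $G$ with the following property. For every $m\geq0$ there are an integer $0\leq g\leq G$ and random variables $X\sim\Phi_m$, $Y\sim\Phi_g$ on one probability space such that $\|D(X-Y)\|_p\leq\delta$.
\end{lem}
\begin{proof}
Let $\eta>0$ and $M=\sup_n\|D\Phi_n\|_p$. Partition the unit sphere of $D\calA$ into non-empty Borel sets $O_1,\dots,O_L$ of diameter at most $\eta$. Let $\Omega_{m,i}$ be the event that $D\Phi_m$ is a positive multiple of a point of $O_i$, and put
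\[
v_i(m)=\big(\E[\|D\Phi_m\|^p;\Omega_{m,i}]\big)^{1/p}.
\]
Since $\sum_iv_i(m)^p\leq M^p$, the vectors $v(m)$ form a bounded subset of $\R^L$. Hence there is $G$ such that for each $m$, some $g\leq G$ satisfies $\sum_i|v_i(m)-v_i(g)|^p\leq\eta^p$.

Let $\Xi_{m,i}$ have the law of $\Phi_m/\|D\Phi_m\|$ under the probability with density $v_i(m)^{-p}\|D\Phi_m\|^p\mathbf 1_{\Omega_{m,i}}$. If $v_i(m)=0$, let $\Xi_{m,i}$ be a fixed point of $O_i$. In both cases $D\Xi_{m,i}\in O_i$. Take an independent index $\iota$, uniform on $\{0,\dots,L\}$, and put
\[
X=(L+1)^{1/p}\begin{cases}v_\iota(m)\,\Xi_{m,\iota},&\iota\geq1,\\ \Phi_m\mathbf 1_{\{D\Phi_m=0\}},&\iota=0.\end{cases}
\]
Define $Y$ in the same way, with $g$ in place of $m$ and with the same $\iota$. By homogeneity, $X\sim\Phi_m$ and $Y\sim\Phi_g$. Moreover,
\[
\E\|D(X-Y)\|^p\leq\sum_{i=1}^L\big(|v_i(m)-v_i(g)|+\eta v_i(m)\big)^p\leq2^p\eta^p(1+M^p).
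\]
It remains to take $\eta$ small.
\end{proof}

The next lemma is the main tool of the paper. It represents the moments along an arithmetic progression as norms of subset sums.

\begin{lem}\label{model}
Let $1\leq l_0\leq k$ be integers and let $\eps>0$. There are constants $N,C'$ such that for every $n\geq N$ there is an increasing arithmetic progression of integers $t_0,\dots,t_k$, with $0\leq t_0\leq N$ and $t_{l_0}=n$, having the following property. For every $\phi\in\calE$ there are real random variables $y_1,\dots,y_k$ and $w_S$, $S\subseteq\{1,\dots,k\}$, with
\begin{equation}\label{eq-model}
\|w_S\|_p=a_{t_{|S|}}(\phi),\qquad\|w_S-y_S\|_p\leq\eps\,b_{t_{|S|}}(\phi)+C'\|\phi\|.
\end{equation}
\end{lem}
\begin{proof}
Let $\delta>0$ be small, and take $G$ from Lemma \ref{coupling}. Put $m=\lfloor(n-kG)/l_0\rfloor$. Choose $N\geq2kG+k$ so large that $m>\max\{G,n_0\}$ whenever $n\geq N$. Let $g,X,Y$ correspond to $m$, and put
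\[
h=n-l_0m-(k-l_0)g,\qquad t_l=h+lm+(k-l)g .
\]
Then $0\leq h\leq kG+k$, so the progression is as required.

Let $(X_i,Y_i)$, $1\leq i\leq k$, be independent copies of $(X,Y)$, independent of $\Phi_h$. Put
\[
w_S=\phi(\Phi_hV_k\cdots V_1),\qquad V_i=\begin{cases}X_i,&i\in S,\\ Y_i,&i\notin S.\end{cases}
\]
The product is equivalent to $\Phi_{t_{|S|}}$, which gives the first part of \eqref{eq-model}.

Write $X_i-Y_i=Z_i+R_i$, where $Z_i=D(X_i-Y_i)$ and $R_i\in\calI$. Define $\widetilde w_S$ like $w_S$, but with $X_i-Z_i=Y_i+R_i$ in place of $X_i$. A product containing two of the $R_i$ lies in $\calI^2$, and so is annihilated by $\phi$. Hence
\[
\widetilde w_S=w_\emptyset+y_S,\qquad\text{where }y_i=\phi(\Phi_hY_k\cdots Y_{i+1}R_iY_{i-1}\cdots Y_1).
\]
Since $t_0\leq N$, we have $\|w_\emptyset\|_p\leq b_N\|\phi\|$.

On the other hand, $w_S-\widetilde w_S$ is a signed sum of fewer than $2^k$ terms. Each is obtained from $w_S$ by replacing $X_i$ with $Z_i$ for all $i$ in a non-empty set $S'\subseteq S$. Apply \eqref{insert} successively to these factors $Z_i$. Each of them is then replaced by an independent block of length at most $n_0\leq m$. So the term has $L^p$-norm at most $(C\delta)^{|S'|}b_{t_{|S|}}(\phi)$, with $C$ independent of $\delta$. For $\delta$ small in terms of $k$ and $\eps$, the second part of \eqref{eq-model} follows.
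\end{proof}

The progression in Lemma \ref{model} has step at most $n/l_0$, and $t_l\leq ln/l_0$ for $l\geq l_0$.

\begin{lem}\label{scales}
For every integer $K\geq2$ there is a constant $C(K)$ such that for all $n\geq0$ and $\phi\in\calE$,
\begin{equation}\label{two}
b_n(\phi)\leq C(K)\|\phi\|+C_pK^{-1/2}b_{Kn}(\phi).
\end{equation}
If $p>1$, then also
\begin{equation}\label{three}
b_{Kn}(\phi)\leq C(K)\|\phi\|+C_p\big(K^{1/p}b_n(\phi)+K^{-1}b_{K^2n}(\phi)\big).
\end{equation}
\end{lem}
\begin{proof}
For \eqref{two}, it suffices to bound $a_{n'}(\phi)$ for $n'\leq n$. Use Lemma \ref{model} at time $n'$, with $l_0=1$, $k=K$ and $\eps=K^{-1/2}$. If $n'<N$, then $a_{n'}(\phi)\leq b_N\|\phi\|$. Otherwise all $t_l\leq Kn$, and the errors in \eqref{eq-model} are at most $e=\eps b_{Kn}(\phi)+C'\|\phi\|$. Lemma \ref{subsets}(1) gives
\[
a_{n'}(\phi)\leq C_p\big(\min_i\|y_i\|_p+e\big)\leq C_p\big(K^{-1/2}b_{Kn}(\phi)+e\big),
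\]
as required.

For \eqref{three}, let $n'\leq Kn$, and take $l_0=2K$, $k=2K^2$ and $\eps=K^{-2}$. Again we may assume that $n'\geq N$. Then $t_k\leq K^2n$ and $t_1\leq N+n/2\leq\max\{2N,n\}$. With $e=\eps b_{K^2n}(\phi)+C'\|\phi\|$, Lemma \ref{subsets}(2) gives
\[
a_{n'}(\phi)\leq e+K^{-1}\big(b_{K^2n}(\phi)+e\big)+4(2K)^{1/p}\big(b_n(\phi)+b_{2N}\|\phi\|+e\big).
\]
Since $K^{1/p}\eps\leq K^{-1}$, this proves \eqref{three}.
\end{proof}

Fix a decomposition $\calE=\calB\oplus\calF$. On the unit sphere of $\calF$, the continuous functions $b_n(\cdot)$ increase pointwise to infinity. By compactness,
\begin{equation}\label{dini}
b_n(f)/\|f\|\to\infty\quad\text{uniformly in }f\in\calF\setminus\{0\}.
\end{equation}
If $\phi=\phi_0+f$ with $\phi_0\in\calB$ and $f\in\calF$, then $b_n(\phi_0)\leq C\|\phi\|$. By \eqref{insert}, it follows that
\begin{equation}\label{project}
b_n(f)\leq Cb_n(\phi),\quad\forall n\geq n_0 .
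\end{equation}

\begin{lem}\label{half}
Let $x\in\calI$ and $0<\gamma<1/2$. Then $n^\gamma|\phi(x)|\leq Cb_n(\phi)$ for all $\phi\in\calE$ and $n\geq n_0$.
\end{lem}
\begin{proof}
Choose $K$ with $2C_pK^{-1/2}\leq K^{-\gamma}$. By \eqref{two} and \eqref{dini}, we have $b_{Kn}(f)\geq K^\gamma b_n(f)$ for all large $n$, uniformly in $f\in\calF$. Iteration, monotonicity and \eqref{insert} give $b_n(f)\geq cn^\gamma\|f\|$ for $n\geq n_0$. Since $\phi(x)=f(x)$ for $\phi=\phi_0+f$, the claim follows from \eqref{project}.
\end{proof}

\subsection{Discrete-time version}
We come to the first main result. It requires no normalization of the $p$-radius, and its lower bound holds at every time.

\begin{thm}\label{gap}
Let $0<p<2$, let $\Phi_n$ be an i.i.d.\ cocycle on $\R^d$, and let $x\in\R^d$. Then either $\sup_n\|\Phi_nx\|_p<\infty$, or for every $\gamma<1/2$ there is $c>0$ such that
\[
\|\Phi_nx\|_p\geq cn^\gamma,\quad\forall n\geq1 .
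\]
The same alternative holds for $\|\Phi_n\|_p$.
\end{thm}
\begin{proof}
Let $u_ix$, with $u_i\in\calA$, be a basis of the invariant subspace $V=\calA x$. By \eqref{insert},
\[
\big\|\Phi_n|_V\big\|_p\leq C\max_i\|\Phi_nu_ix\|_p\leq C\max_{m\leq n_0}\|\Phi_{n+m}x\|_p\leq C\|\Phi_nx\|_p .
\]
The reverse bound is clear, so it suffices to treat $\|\Phi_n\|_p$. This sequence is bounded if $\rho<1$, and it is always at least $\rho^n$. We may therefore assume that $\rho=1$ and $\calI\neq0$, and consider only large $n$.

Fix a basis $\{\phi_i\}$ of $\calE$, and put $a_n'=\max_ia_n(\phi_i)$ and $b_n'=\max_ib_n(\phi_i)$. Since $\calI$ is nilpotent, $\calI\neq\calI^2$. Lemma \ref{half} thus gives $b_n'\geq cn^\gamma$ for every $\gamma<1/2$. As $\|\Phi_n\|_p\geq ca_n'$, it remains to show that $a_n'\geq cb_n'$.

For $z,z'\in\calA$ we have $(z-Dz)(z'-Dz')\in\calI^2$, that is,
\[
zz'\equiv(Dz)z'+z(Dz')-(Dz)(Dz')\pmod{\calI^2}.
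\]
Since $\max_i|\phi_i(\cdot)|$ is a norm on the algebra $\calA/\calI^2$, independence and Lemma \ref{ideal} yield a constant $C_1$ with
\begin{equation}\label{subadd}
a'_{t+s}\leq C_1(a_t'+a_s'+1),\quad\forall t,s\geq0 .
\end{equation}
By \eqref{two}, and since $b_n'\to\infty$, we can fix $l_0\geq2$ such that $C_1(b_s'+1)\leq b_n'/2$ whenever $n$ is large and $s\leq n/l_0$.

Apply Lemma \ref{model} with this $l_0$, with $k=l_0+1$, and with an $\eps$ to be chosen. For large $n$ we have $b_n'=a_{n'}'$ for some $n'\in[N,n]$. Write $n'=t_l+s$, where $l\leq l_0$ and $0\leq s\leq n/l_0$. By \eqref{subadd}, $b_n'\leq2C_1a_{t_l}'$.

Let $S_i$ be the complement of $\{i\}$, a set of size $l_0$. Then $y_i=l_0^{-1}\sum_{i'}y_{S_{i'}}-y_{S_i}$. So every $y_S$ is a combination of the $y_{S_i}$, with coefficients bounded in terms of $k$. Using \eqref{eq-model} for each basis functional, we obtain
\[
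b_n'\leq2C_1a_{t_l}'\leq C_2\big(a_n'+\eps b_n'+C'\big),
\]
where $C_2$ does not depend on $\eps$. Take $\eps=1/(2C_2)$. Since $b_n'\to\infty$, we conclude that $a_n'\geq cb_n'$ for large $n$.
\end{proof}

The threshold $1/2$ cannot be raised. Indeed, $A_n=\left(\begin{smallmatrix}1&\epsilon_n\\0&1\end{smallmatrix}\right)$ gives $\|\Phi_n\|_p\asymp n^{1/2}$. The theorem immediately yields the following statement of Datko type.

\begin{cor}
Let $0<p<2$, let $\Phi_n$ be an i.i.d.\ cocycle on $\R^d$, and let $x\in\R^d$. With the convention $0^{-1}=\infty$, the following are equivalent:
\begin{enumerate}
\item $\sup_n\|\Phi_nx\|_p=\infty$;
\item $\sum_{n\geq1}n^{-1}\|\Phi_nx\|_p^{-1}<\infty$;
\item there are $c,\gamma>0$ such that $\|\Phi_nx\|_p\geq cn^\gamma$ for all $n\geq1$.
\end{enumerate}
\end{cor}

\begin{rem}
Theorem \ref{gap} also covers systems $x_n=M_{\sigma_n}x_{n-1}$ driven by a Markov chain on $\{1,\dots,k\}$ with transition matrix $(P_{ij})$. Choose $(i,j)$ uniformly and put $A_1=(k^2P_{ij})^{1/p}E_{ji}\otimes M_j$. Summing over paths shows that $\E\|\Phi_n(e_i\otimes x_0)\|^p=\E\|x_n\|^p$ for the chain started at $i$.
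\end{rem}

\subsection{Continuous-time version}
\begin{thm}
Let $0<p<2$, let $\Phi(t,s)$ be a continuous-time cocycle on $\R^d$ with stationary independent increments, and let $x\in\R^d$. Then either $\|\Phi(t,0)x\|_p$ is bounded, or $\inf_{t\geq1}t^{-\gamma}\|\Phi(t,0)x\|_p>0$ for every $\gamma<1/2$.
\end{thm}
\begin{proof}
The matrices $\Phi_n=\Phi(n,0)$ form an i.i.d.\ cocycle. For $n\leq t\leq n+1$, independence gives $c\|\Phi_{n+1}x\|_p\leq\|\Phi(t,0)x\|_p\leq C\|\Phi_nx\|_p$. Now apply Theorem \ref{gap}.
\end{proof}

\section{Polynomial exponents}
\subsection{Some initial properties}
In this subsection, $\Phi_n$ is again an i.i.d.\ cocycle with $\rho=1$. When $p>1$, a second ideal is needed to separate drift from fluctuations. In that case, we put
\[
\calS=\{\phi\in\calE:b_n(\phi)=O(n^{1/p+\eps})\text{ for all }\eps>0\},\qquad\calJ=\calS^\perp .
\]
By \eqref{translate}, $\calJ$ is a two-sided ideal, and $\calI^2\subseteq\calJ\subseteq\calI$. The growth-or-decay argument in the next proof is of a type familiar from the work of Simon \cite{Si}.

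\begin{lem}\label{drift}
Let $1<p<2$, $x\in\calJ$ and $1/p<\gamma<1$. Then $n^\gamma|\phi(x)|\leq Cb_n(\phi)$ for all $\phi\in\calE$ and $n\geq n_0$.
\end{lem}
\begin{proof}
Choose $K$ with $C_p\max\{K^{1/p-\gamma},K^{\gamma-1}\}\leq1/8$, and put $u_i(f)=K^{-i\gamma}b_{K^i}(f)$. By \eqref{three} and \eqref{dini}, there is $i_0$ with $K^{i_0-1}\geq n_0$ such that
\[
4u_i(f)\leq u_{i-1}(f)+u_{i+1}(f),\quad\forall i\geq i_0,\ \forall f\in\calF .
\]
For $f\neq0$, there are two cases.

\textbf{Case 1:} $u_i(f)\geq u_{i-1}(f)$ for some $i\geq i_0$. By induction, $u_{i'+1}(f)\geq3u_{i'}(f)$ for all $i'\geq i$.

\textbf{Case 2:} $u_i(f)<u_{i-1}(f)$ for all $i\geq i_0$. Then $u_i(f)\leq u_{i-1}(f)/3$ for all $i\geq i_0$.

The number $\limsup_n\log b_n(f)/\log n$ exceeds $\gamma$ in Case 1 and is less than $\gamma$ in Case 2. As $\gamma$ was arbitrary, this number never lies in $(1/p,1)$. So Case 2 holds exactly when $f\in\calS$.

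Write $\calF=\calF_1\oplus\calF_2$ with $\calF_1=\calF\cap\calS$. The open sets $\{u_i>u_{i-1}\}$, $i\geq i_0$, cover the unit sphere of $\calF_2$. Hence there is $i_1\geq i_0$ such that $u_i\geq3u_{i-1}$ on $\calF_2$ for all $i\geq i_1$. Let $f=f_1+f_2$ and $i\geq i_1$. Since $u_{i-1}\leq K^\gamma u_i$, we have
\[
u_i(f_1)\leq\tfrac13\big(u_{i-1}(f)+u_{i-1}(f_2)\big)\leq\tfrac13K^\gamma u_i(f)+\tfrac19u_i(f_2).
\]
Together with $u_i(f_2)\leq u_i(f)+u_i(f_1)$, this gives $u_i(f_2)\leq Cu_i(f)$. Also $\|f_2\|\leq Cu_{i_1}(f_2)\leq Cu_i(f_2)$. By monotonicity and \eqref{insert}, we get $n^\gamma\|f_2\|\leq Cb_n(f)$ for all $n\geq n_0$. Finally, $\phi(x)=f_2(x)$ for $\phi=\phi_0+f_1+f_2$, and \eqref{project} completes the proof.
\end{proof}

A \emph{word of type $(r,j)$} is a product, in any order, of $r$ factors chosen from $\calI$ and $j$ factors chosen from $\calJ$. When $p\leq1$, we only allow $j=0$. The \emph{weight} of the word is $j+r/p$, and the empty word is the identity. By Lemma \ref{ideal}, a non-zero word has $r+j\leq d-1$. In the next two lemmas, $(r,j)$ is the type of a non-zero word of maximal weight.

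\begin{lem}\label{lower}
We have $\omega_-\geq j+r/2$.
\end{lem}
\begin{proof}
Let $n\geq n_0$ and $e=\dim\calA$. Choose $\phi_1,\dots,\phi_e$ in the compact set $\{b_n(\cdot)\leq1\}$ with determinant of maximal modulus. By Cramer's rule,
\begin{equation}\label{basis}
\max_i|c_i|\leq b_n\Big(\sum c_i\phi_i\Big)\leq e^{1/q}\max_i|c_i|.
\end{equation}
Thus $b_n(\cdot)$ is equivalent to a norm, uniformly in $n$.

By \eqref{basis}, the sphere $\{b_n(\cdot)=1\}$ contains a $1/2$-net for the metric $b_n(\phi-\psi)^q$, of cardinality bounded independently of $n$. For each point $\psi$ of the net, pick $m\leq n$ with $a_m(\psi)=1$. Then $a_m(\phi)^q\geq1/2$ whenever $b_n(\phi-\psi)^q\leq1/2$. This produces a set $\Lambda_n\subseteq\{0,\dots,n\}$ with
\begin{equation}\label{net}
|\Lambda_n|\leq C,\qquad b_n(\phi)^p\leq C\sum_{m\in\Lambda_n}\E|\phi(\Phi_m)|^p\quad\forall\phi\in\calA^*.
\end{equation}

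Let $x_1\cdots x_s\neq0$ be our word, with $s=r+j$. We may assume that $s\geq1$. Choose $\gamma_i\in(0,1/2)$ for the factors from $\calI$, and $\gamma_i\in(1/p,1)$ for those from $\calJ$. By Lemmas \ref{half} and \ref{drift}, the functional $\phi\mapsto n^{\gamma_i}\phi(x_i)$ is bounded by $Cb_n(\phi)$ on $\calE$. Using \eqref{basis} and the Hahn--Banach theorem, we extend it to $\calA^*$. This gives $z_i\in\calA$ with
\[
z_i-n^{\gamma_i}x_i\in\calI^2,\qquad|\phi(z_i)|\leq Cb_n(\phi)\quad\forall\phi\in\calA^*.
\]
Since $p<2$, we have $2/p>\max\{1,1/p\}$. Replacing one or more factors of our word by elements of $\calI^2$ therefore gives a sum of words of larger weight, which is zero. Hence
\[
z_1\cdots z_s=n^{\gamma_1+\dots+\gamma_s}x_1\cdots x_s .
\]
On the other hand, we can use \eqref{net} to replace $z_1,\dots,z_s$ successively by independent blocks of length at most $n$. This gives $|\phi(z_1\cdots z_s)|\leq Cb_{sn}(\phi)$. Taking $\phi$ with $\phi(x_1\cdots x_s)\neq0$, we obtain $b_{sn}\geq cn^{\gamma_1+\dots+\gamma_s}$. The exponent can be taken arbitrarily close to $j+r/2$.
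\end{proof}

\begin{lem}\label{upper}
We have $\omega_+\leq j+r/p$.
\end{lem}
\begin{proof}
Let $0=\tau_0<\tau_1<\cdots$ be the weights of all types. Put $\calW_0=\calA$, and for $\tau>0$ let $\calW_\tau$ be the span of the words of weight at least $\tau$. Then $\calW_\tau\calW_{\tau'}\subseteq\calW_{\tau+\tau'}$. We have $\tau_1=1/p$ and $\calW_{\tau_1}=\calI$. If $p>1$, then also $\tau_2=1$ and $\calW_{\tau_2}=\calJ$.

Choose complements $\calW_{\tau_i}=\calG_i\oplus\calW_{\tau_{i+1}}$, with $\calG_0=D\calA$. Then $\calA=\bigoplus\calG_i$, and $\calG_i=0$ if $\tau_i>j+r/p$. Let $\Phi_n^{(i)}$ be the components of $\Phi_n$, and put $B_n^{(i)}=\max_{m\leq n}\|\Phi_m^{(i)}\|_p$. We prove by induction on $i$ that
\begin{equation}\label{induct}
B_n^{(i)}=O(n^{\tau_i+\eps}),\quad\forall\eps>0 .
\end{equation}
For $i=0$, this follows from Lemma \ref{ideal}. For $p>1$ and $i=1$, it follows from the definition of $\calJ$. In all remaining cases, $q\tau_i\geq1$.

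Cut a product of length at most $Kn$ into $K$ independent blocks of length at most $n$, and expand each block into its components. A term with indices $i_1,\dots,i_K$ contributes to the component in $\calG_i$ only if $\sum_\nu\tau_{i_\nu}\leq\tau_i$. If all these indices are less than $i$, the term is $O(n^{\tau_i+\eps})$ in $L^p$, by independence and the induction hypothesis.

There remain $K$ terms, each with one index equal to $i$ and the others equal to $0$. In such a term, the $\calG_i$-component depends on the products to the left and to the right of the distinguished factor only modulo $\calI$. We may thus replace these two products by independent variables of the form $D\Phi_m$. By Lemma \ref{ideal}, the component has $L^p$-norm at most $CB_n^{(i)}$, with $C$ independent of $K$. Therefore
\[
\big(B_{Kn}^{(i)}\big)^q\leq CK\big(B_n^{(i)}\big)^q+C(K,\eps)\,n^{q(\tau_i+\eps)}.
\]
Since $q\tau_i\geq1$, we can choose $K$ with $CK<K^{q(\tau_i+\eps)}$. Iteration gives \eqref{induct}.
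\end{proof}

\subsection{Discrete-time version}
We can now classify the polynomial exponents in each dimension.

\begin{thm}\label{main}
Let $0<p<2$, $d\geq1$ and $\alpha,\beta\in\R$. There is an i.i.d.\ cocycle on $\R^d$ with $\rho=1$ and $(\omega_-,\omega_+)=(\alpha,\beta)$ if and only if there are integers $r,j\geq0$ such that
\begin{equation}\label{range}
r+j\leq d-1,\qquad j+\frac r2\leq\alpha\leq\beta\leq j+\frac rp .
\end{equation}
Moreover, the exponents of an i.i.d.\ cocycle with $\rho=1$ are always finite.
\end{thm}
\begin{proof}
$\bullet$ Necessity, together with finiteness, follows from Lemmas \ref{lower} and \ref{upper}.

$\bullet$ Sufficiency. If $r=0$, take a deterministic unipotent matrix whose largest Jordan block has size $j+1$. Let $r\geq1$, and put $\alpha'=(\alpha-j)/r$ and $\beta'=(\beta-j)/r$. Both numbers lie in $[1/2,1/p]$. Choose a sequence $h(i)$, with $h(0)=0$, whose increments equal $\alpha'$ and $\beta'$ on alternate blocks. If the lengths of the blocks grow fast enough, then $h(i)/i$ has lower limit $\alpha'$ and upper limit $\beta'$.

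Put $x_i=i^{-2/p}2^{h(i)}$ and $\xi=\epsilon x_\iota$, where $\iota$ is independent of $\epsilon$ and $\PP(\iota=i)=2^{-i}$ for $i\geq1$. Since $h(i)\leq i/p$, we have $\xi\in L^p$. For independent copies of $\xi$, let
\[
\psi(n)=\big\|(\xi_1^2+\dots+\xi_n^2)^{1/2}\big\|_p .
\]
The index $s$ appears among $2^s$ copies with probability at least $1/2$. Also $h(i)\leq h(s)-(s-i)/2$ for $i\leq s$, and $h(i)\leq h(s)+(i-s)/p$ for $i\geq s$. Using the subadditivity and concavity of $t^{p/2}$, we get
\[
\tfrac12x_s^p\leq\psi(2^s)^p\leq\Big(\sum_{i\leq s}2^{s-i}x_i^2\Big)^{p/2}+\sum_{i>s}2^{s-i}x_i^p\leq C2^{ph(s)}.
\]
As $\psi$ is increasing, $\log\psi(n)/\log n$ has lower limit $\alpha'$ and upper limit $\beta'$.

Now put $A_n=I+\sum_{i=1}^{r+j}\eta_{i,n}E_{i,i+1}$. Here the $\eta_{i,n}$ with $i\leq r$ are independent copies of $\xi$, and $\eta_{i,n}=1$ for $i>r$. For $u<v\leq r+j+1$, the $(u,v)$ entry of $\Phi_n$ is
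\[
\sum_{n\geq n_u>\dots>n_{v-1}\geq1}\eta_{u,n_u}\cdots\eta_{v-1,n_{v-1}}.
\]
This is a multilinear form in at most $r$ independent symmetric sequences, with coefficients in $[0,n^j]$. Condition on the moduli and apply the Khintchine--Bonami inequality. It follows that every entry is $O(n^j\psi(n)^r)$ in $L^p$.

For the entry $(1,r+j+1)$, keep in the resulting sum of squares only the terms in which each $n_i$ belongs to its own interval of length $m=\lfloor n/d\rfloor$, these intervals being disjoint and suitably ordered. The coefficients of these terms are at least $m^j$. Hence
\[
c\,m^j\psi(m)^r\leq\|\Phi_n\|_p\leq Cn^j\psi(n)^r,\quad\forall n\geq d .
\]
Thus $\rho=1$, $\omega_-=j+r\alpha'=\alpha$ and $\omega_+=j+r\beta'=\beta$.
\end{proof}

For $p=1$, the interval of type $(r,j)$ is contained in that of type $(r+j,0)$. This gives the following description.

\begin{cor}\label{mean}
Let $p=1$ and $d\geq2$. The pairs of exponents of i.i.d.\ cocycles on $\R^d$ with $\rho=1$ are exactly those satisfying $\frac12\lceil\omega_+\rceil\leq\omega_-\leq\omega_+\leq d-1$. In particular, the set of values of $\omega_+$ is $\{0\}\cup[1/2,d-1]$.
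\end{cor}

\subsection{Finitely many matrices}
The examples in Theorem \ref{main} have unbounded entries. We now show that the same phenomena occur for finitely supported laws. Part (1) below uses Kesten's mechanism, by which bounded multiplicative noise creates heavy tails \cite{Ke,KKS}, and Kronecker products as in \cite{VM}. The genericity argument in part (2) is modeled on \cite{Mo}.

\begin{thm}\label{finite}
Let $0<p<2$.
\begin{enumerate}
\item Let $\omega\in[j+r/2,j+r/p]$ for some integers $r,j\geq0$. In a suitable dimension, there is an i.i.d.\ cocycle with $\|\Phi_n\|_p\asymp n^\omega$ whose factors take finitely many values, all invertible.
\item There is an i.i.d.\ cocycle on $\R^4$, whose factors take three values, such that $\rho=1$, $\omega_-=1/2$ and $\omega_+=1/p$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) The $L^p$-norms multiply under Kronecker products of independent cocycles. Since the exponents $0$, $1/2$ and $1$ are already available, it suffices to treat $\omega=1/\kappa$ with $p\leq\kappa<2$. Let $\lambda=2^{1/\kappa}$. Let $\sigma_n$ be i.i.d., equal to $1$ with probability $1/3$ and to $-1$ with probability $2/3$, and independent of the signs. Then $\E\lambda^{\kappa\sigma_1}=1$. Define $y_0=0$ and $y_n=\lambda^{\sigma_n}y_{n-1}+1$. The variable $y_n$ has the law of $\sum_{i<n}\Pi_i$, where $\Pi_i=\lambda^{\sigma_1+\dots+\sigma_i}$.

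If $\kappa=p$, take $A_n=\left(\begin{smallmatrix}\lambda^{\sigma_n}&1\\0&1\end{smallmatrix}\right)$. By \cite[Theorem 1]{DLNT}, the partial products $\Pi_i$ of i.i.d.\ variables in $L^p$ with non-constant modulus satisfy $\E|\sum_{i<n}\Pi_i|^p\asymp\sum_{i<n}\E|\Pi_i|^p$. Hence $\|\Phi_n\|_p\asymp n^{1/p}$.

If $p<\kappa<2$, take
\[
A_n=\begin{pmatrix}1&\epsilon_n&0\\0&\lambda^{\sigma_n}&1\\0&0&1\end{pmatrix}.
\]
By strict convexity, $\E\lambda^{p\sigma_1}<1$. So all entries of $\Phi_n$ are bounded in $L^p$, except the corner entry $\sum_{m<n}\epsilon_{m+1}y_m$. Its $p$-th moment is comparable to $Q_n=\E(\sum_{m<n}y_m^2)^{p/2}$. For large $n$, let $H$ be the largest integer with $12\cdot2^H\leq n$. We show that $Q_n\asymp\lambda^{Hp}$, which suffices because $\lambda^H\asymp n^{1/\kappa}$.

For the lower bound, put $R_1=0$ and $R_m=\max\{R_{m-1}+\sigma_m,0\}$. Then $y_m\geq\lambda^{R_m}$. The process $6\cdot2^{R_m}-3R_m-m$ is a martingale, so the mean time at which $R_m$ first reaches $H$ is at most $6\cdot2^H$. With probability at least $1/2$, this happens before time $n$. Hence $Q_n\geq\lambda^{Hp}/2$.

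For the upper bound, write $y_m=\sum_{h}\lambda^hL_{m,h}$, where $L_{m,h}$ counts the $i\in[0,m)$ with $\sigma_m+\dots+\sigma_{m-i+1}=h$. The walk with steps $\sigma_i$ reaches a level $h>0$ with probability $2^{-h}$, and the number of returns to any level is geometric. Hence $\E L_{m,h}^p\leq\E L_{m,h}^2\leq C\min\{1,2^{-h}\}$. Split $y_m=y_m'+y_m''$ according to whether $h\leq H$ or $h>H$. Since $2^{1/2}<\lambda<2^{1/p}$, summing geometric series gives
\[
\|y_m'\|_2\leq C\lambda^H2^{-H/2},\qquad\|y_m''\|_p\leq C\lambda^H2^{-H/p}.
\]
Therefore $Q_n\leq C(\sum_{m<n}\|y_m'\|_2^2)^{p/2}+C\sum_{m<n}\|y_m''\|_p^p\leq C\lambda^{Hp}$.

(2) Let $O_\theta$ be the rotation of $\R^2$ by the angle $\theta$, and put
\[
M_0=\begin{pmatrix}O_\theta&0\\0&O_\theta\end{pmatrix},\quad M_{\pm}=\begin{pmatrix}E_{11}&\pm E_{12}\\0&E_{11}\end{pmatrix},\quad v=\Big(\sum_{k\geq0}2^{-k}|\cos k\theta|^p\Big)^{-1}.
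\]
Let $A_1$ equal $M_0$ with probability $1/2$, and each of $(2v)^{1/p}M_\pm$ with probability $1/4$. For each $n$, the quantity $B_n(\theta)=\max_{m\leq n}\|\Phi_m\|_p$ is continuous in $\theta$.

Both $M_\pm$ are projections onto the plane $\R e_1\oplus\R e_1$. On this plane, $M_\pm M_0^k$ acts by
\[
T_{k,\pm}=\begin{pmatrix}\cos k\theta&\pm\sin k\theta\\0&\cos k\theta\end{pmatrix}.
\]
Put $c_0=1$ and
\[
c_m=\sum_{s\geq1}\ \sum_{(k_1+1)+\dots+(k_s+1)=m}\Big(\prod_{i=1}^sv2^{-k_i}\Big)\E\|T_{k_s,\epsilon_s}\cdots T_{k_1,\epsilon_1}\|^p .
\]
Decompose a product at the occurrences of $M_\pm$, and let $k,k'$ be the lengths of the initial and final runs of $M_0$. Since $M_0$ is orthogonal,
\[
\|\Phi_n\|_p^p\asymp2^{-n}+\sum_{k+k'<n}2^{-k-k'}c_{n-1-k-k'},\quad\text{and so}\quad B_n(\theta)^p\asymp\max_{m<n}c_m .
\]

Let $k_1,k_2,\dots$ now be i.i.d., with $\PP(k_1=k)=v2^{-k}|\cos k\theta|^p$. Suppose first that no $\cos k\theta$ vanishes. Factoring out the cosines and averaging over the signs, we get
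\[
c_m\leq C\,\E\Big(1+\sum_{i\leq m}\tan^2k_i\theta\Big)^{p/2}.
\]
Since $\E|\tan k_1\theta|^p\leq2$, this gives $B_n(\theta)=O(n^{1/p})$. If $\theta/\pi$ is rational with odd denominator, the tangents are bounded, and $B_n(\theta)=O(n^{1/2})$.

Suppose next that $\theta/\pi$ is rational, with even denominator in lowest terms. Then $\cos k_*\theta=0$ for some $k_*$. Let $u_m$ be the probability that a partial sum of the $k_i+1$ equals $m$, with $u_0=1$. These variables have finite mean and take the value $1$ with positive probability. By the renewal theorem, $\inf_mu_m>0$. Keep in $c_m$ only the terms in which $k_*$ occurs exactly once and no other cosine vanishes. For large $m$, this gives
\[
c_m\geq v2^{-k_*}\sum_{i+i'=m-k_*-1}u_iu_{i'}\geq cm .
\]

It follows that for every integer $N\geq1$, both sets
\[
\bigcup_{n\geq N}\{\theta:B_n(\theta)<n^{1/2+1/N}\},\qquad\bigcup_{n\geq N}\{\theta:B_n(\theta)>n^{1/p-1/N}\}
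\]
are open and dense. By Baire's theorem, they all contain a common $\theta$ with $\theta/\pi$ irrational. For this angle, $B_n(\theta)$ is unbounded and $O(n^{1/p})$, so $\rho=1$. We also have $\omega_+=1/p$ and $\omega_-\leq1/2$. Theorem \ref{gap} gives $\omega_-=1/2$.
\end{proof}

\subsection{Continuous-time version}
Finally, we determine the powers of $t$ that can describe the growth in mean of a linear It\^o equation.

\begin{thm}\label{ito}
Let $\omega\in\R$. There is an equation \eqref{sde}, in some finite dimension, with $\E\|\Phi(t,0)\|\asymp t^\omega$ for $t\geq1$ if and only if $\omega=0$ or $\omega\geq1/2$.
\end{thm}
\begin{proof}
$\bullet$ Necessity. Apply Theorem \ref{main}, with $p=1$, to $\Phi_n=\Phi(n,0)$.

$\bullet$ Sufficiency. It is enough to consider large integer times. The Kronecker product of the fundamental matrices of two equations with independent noises again solves an equation of the form \eqref{sde}. The exponent $0$ is trivial, and the system $dz=u\,dW$, $du=0$ gives $1/2$. Every $\omega\geq1/2$ is a finite sum of numbers in $[1/2,1)$. So it remains to treat $\omega=1/\kappa$ with $1<\kappa<2$. Consider
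\[
dz=y\,dW',\qquad dy=\Big(u+\frac{1-\kappa}2\,y\Big)dt+y\,dW,\qquad du=0,
\]
where $W,W'$ are independent. The non-constant entries of $\Phi(t,0)$ are
\[
G_t=e^{W_t-\kappa t/2},\quad\int_0^tG_s\,dW_s',\quad Y_t=\int_0^t\frac{G_t}{G_s}\,ds,\quad Z_t=\int_0^tY_s\,dW_s'.
\]
Since $\E G_t=e^{(1-\kappa)t/2}$, splitting into unit time intervals shows that the first three are bounded in mean. Conditioning on $W$ gives $\E|Z_n|=\sqrt{2/\pi}\,\E(\int_0^nY_s^2\,ds)^{1/2}$.

The variable $Y_t$ has the law of $\int_0^tG_s\,ds$. By Dufresne's identity \cite{Du}, $\int_0^\infty G_s\,ds$ has the law of $2/\Gamma$, where $\Gamma$ is a standard gamma variable of shape $\kappa$. Thus $\PP(Y_t>y)\leq Cy^{-\kappa}$, uniformly in $t$. Moreover,
\[
M_k:=\sup_{k\leq t\leq k+1}Y_t\leq(Y_k+1)\sup_{k\leq s\leq t\leq k+1}G_t/G_s .
\]
The last factor is independent of $Y_k$, has all moments, and its law does not depend on $k$. Hence $\PP(M_k>y)\leq Cy^{-\kappa}$. Truncating at $L=n^{1/\kappa}$, we obtain
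\[
\E|Z_n|\leq\E\Big(\sum_{k<n}M_k^2\Big)^{1/2}\leq C(nL^{2-\kappa})^{1/2}+CnL^{1-\kappa}\leq Cn^{1/\kappa}.
\]

For the lower bound, the generator of $Y$ maps $(1+y)^\kappa$ to
\[
\kappa(1+y)^{\kappa-2}\Big(1+\frac{3-\kappa}2\,y\Big)\geq\frac12,\quad\forall y\geq0 .
\]
By Dynkin's formula, the first time $T$ at which $Y$ reaches a level $L$ satisfies $\E T\leq2(1+L)^\kappa$. If $L$ is a small fixed multiple of $n^{1/\kappa}$, then $\PP(T\leq n-1)\geq1/2$ for large $n$. Since $Y_{T+s}\geq LG_{T+s}/G_T$, the strong Markov property gives
\[
\E|Z_n|\geq cL\,\E\Big(\int_0^1G_s^2\,ds\Big)^{1/2}\geq cn^{1/\kappa}.\qedhere
\]
\end{proof}

\end{document}
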